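\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\bf Phantom co-factors in citation networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A citation network can be summarized by applying varimax rotation to its leading singular vectors. When citations forward in time are recorded as zeroes, simulations show that this procedure misses the latent co-factors. We ask what it finds instead, and prove that it finds eras. The $k$ fitted dimensions are divided among the latent directions by the Sainte-Lagu\"e apportionment rule. In a blockmodel with separate topics, all but $O(\log k)$ of the rotated factors are close to a single topic multiplied by a sinc-shaped bump in publication time, and the bumps are nearly equally spaced. Even a network without topics therefore produces sparse, leptokurtic factors. The main step is the exact solution of a varimax problem: for every $N$, the orthonormal bases of the span of $N$ consecutive Fourier modes with the largest total fourth moment are precisely the equally spaced Dirichlet kernels. We prove this together with a sharp and stable inequality for band-limited functions. We also give a model in which matrix completion retains the phantom factors.
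\end{abstract}

\section{Introduction}

Imagine a corpus with no subject matter at all, in which each document cites each older document with the same probability. An analyst computes $k$ singular vectors of the adjacency matrix and rotates them with varimax \citep{kaiser}. She might hope for output that looks like noise. Instead, she will see singular values far above the noise level and, when $k$ is large, factors that each load heavily on a small group of documents. These are the usual signs of a successful factor analysis.

\citet{hayes} call this procedure the \emph{zero-imputed} estimator, because it treats the impossible citations from older to newer documents as observed zeroes. In their simulations its error does not decrease with the size of the corpus, and they propose a matrix completion method, \texttt{CitationImpute}, in its place. They do not ask what the zero-imputed factors estimate. The question matters in practice, since zero imputation is what happens whenever a citation matrix is passed to standard software.

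We answer it in two steps. The first is routine: each latent direction generates a ladder of singular vectors that oscillate in publication time (Proposition \ref{p:seats}). The second requires the global maximizer of the varimax criterion on a space of sinusoids, a non-concave problem over the orthogonal group. We solve this problem exactly for consecutive Fourier modes, in every dimension (Proposition \ref{p:circle}), and prove a stable version on the line (Proposition \ref{p:line}). We then deduce that varimax cuts topics into eras of equal length (Proposition \ref{p:eras}). These last three propositions are our main results. Finally, we show that \texttt{CitationImpute} can itself spend a dimension on an era at the expense of a true topic (Proposition \ref{p:stuck}).

The closest theory is that of \citet{rohe}, who prove that varimax recovers latent factors when these are independent and leptokurtic, or come from a blockmodel. Sinusoids of a common date are dependent and platykurtic, so that theory does not say how they are rotated. Sinusoidal principal components are a familiar artifact of ordered data \citep{diaconis,novembre,shinn}, and climatologists have long observed that rotation localizes them \citep{richman}. For citation networks, \citet{leicht} found empirically that clustering can separate documents by period, and \citet{speidel} adjust modularity for acyclicity. These works do not determine the rotated factors.

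The total fourth moment of an orthonormal basis also appears in quantum chemistry \citep{niessen} and spectral geometry \citep{sogge}. For a single band-limited function, the largest fourth moment was found by \citet{garsia}. We know of no earlier solution of the problem for a whole basis of Fourier modes, and the single-function bound is too weak to give one. As in \citet{foschi}, we reduce a quartic inequality to the concavity of a quadratic form. The new ingredient is a way of pairing frequencies that makes this form concave, for a reason that comes from the doubling map.

\subsection*{Notation}

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. An unmarked norm is the $L^2$ norm of a vector or function, or the spectral norm of an operator. $P_{\mathcal H}$ is the orthogonal projection onto $\mathcal H$, and $e_r$ is a coordinate vector. We set $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}dt$ and $\sinc t=\sin(\pi t)/(\pi t)$. Positive constants $c,C$ may change from line to line. They may depend on the model, but not on $n$ or $k$. The proofs are in the Appendix.

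\section{Model}

\subsection{Co-factors observed chronologically}

Following \citet{hayes}, we number documents from newest to oldest. We call $i/n$ the \emph{date} of document $i$.

\begin{definition}\label{d:model}
Documents have i.i.d.\ bounded co-factors $(Z_i,Y_i)\in\R^K\times\R^K$ with $\E Z_iZ_i^T=\E Y_iY_i^T=I$. Given the co-factors, the counts $A_{ij}$ for $i<j$ are independent Poisson or Bernoulli variables with means $\rho\,Z_i^TBY_j$. Here $\rho=\rho_n\le1$, $n\rho/\log n\to\infty$, and $B$ is a fixed invertible matrix with singular value decomposition $B=\sum_{r=1}^K\sigma_ra_rb_r^T$. The model is a \emph{blockmodel} if each $Z_i$ and each $Y_i$ has exactly one non-zero coordinate, whose index is the outgoing or incoming \emph{topic} of document $i$.
\end{definition}

The second-moment condition is a normalization that can be absorbed into $B$. Blockmodels in this sense are the degree-corrected stochastic co-blockmodels with bounded i.i.d.\ propensities. The singular values $\sigma_r$ may be listed in any order.

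\subsection{The zero-imputed estimator}

Set $A_{ij}=0$ for $i\ge j$. We also allow the clipping step of \texttt{CitationImpute}, which sets the first $\lfloor\alpha n\rfloor$ columns and the last $\lfloor\beta n\rfloor$ rows to zero. Here $\alpha,\beta\ge0$ are fixed and $L=1-\alpha-\beta>0$. The unclipped case is $\alpha=\beta=0$.

\begin{definition}
Let $\widehat U$ contain the $k$ leading left singular vectors of $A$. The zero-imputed estimate of the outgoing co-factors is $\widehat Z=\sqrt n\,\widehat U\widehat R$, where $\widehat R$ maximizes $\sum_{i,l}[\widehat UR]_{il}^4$ over orthogonal $k\times k$ matrices $R$.
\end{definition}

This is varimax rotation, because the other term in the varimax criterion is constant on matrices with orthonormal columns. We do not require $k=K$. We state results for $\widehat Z$. Transposing $A$ and reversing time gives the corresponding results for the incoming co-factors.

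\section{Spectral estimation}

The observation pattern defines a Volterra-type operator $\mathcal V$ on $L^2[0,1]$ with kernel $\mathbf 1\{s<t,\ s<1-\beta,\ t>\alpha\}$. Its singular values are $1/\omega_1>1/\omega_2>\cdots$, where
\begin{equation}\label{e:omega}
L\omega_j+\arctan(\alpha\omega_j)+\arctan(\beta\omega_j)=(j-\tfrac12)\pi .
\end{equation}
The $j$th left singular function $\varphi_j$ is constant on $(0,\alpha)$, a sinusoid of angular frequency $\omega_j$ on $(\alpha,1-\beta)$, and zero afterwards. Without clipping, $\varphi_j(s)=\sqrt2\cos((j-\frac12)\pi s)$.

Sort the quotients $\sigma_r/\omega_j$, for $r\le K$ and $j\ge1$, in decreasing order. We assume throughout that the $k$th is strictly larger than the $(k+1)$th. Let $m_r$ be the number of the $k$ largest quotients that belong to direction $r$. By \eqref{e:omega},
\begin{equation}\label{e:quota}
m_r=k\sigma_r/(\sigma_1+\dots+\sigma_K)+O(1).
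\end{equation}

\begin{proposition}\label{p:seats}
Fix $k$ and let $n\to\infty$. The $k$ leading singular values of $A/(n\rho)$ converge in probability to the $k$ largest quotients. Let $U$ be the $n\times k$ matrix with columns
\[
n^{-1/2}\big(a_r^TZ_i\,\varphi_j(i/n)\big)_{i\le n},\qquad r\le K,\ j\le m_r .
\]
There are orthogonal matrices $O_n$ such that, for $p=2$ and $p=4$,
\[
\frac1n\sum_{i,l}\big|\sqrt n\,[\widehat U-UO_n]_{il}\big|^p\to0\quad\text{in probability.}
\]
\end{proposition}

Without clipping, the quotients of direction $r$ are proportional to $\sigma_r,\sigma_r/3,\sigma_r/5,\dots$. The $k$ dimensions are thus allocated exactly as $k$ parliamentary seats are allocated to parties with vote totals $\sigma_r$ by the rule of Webster and Sainte-Lagu\"e \citep{balinski}.

\begin{example}
Take $\alpha=\beta=0$. If $k=K$ and $\max_r\sigma_r<3\min_r\sigma_r$, each direction wins one seat. Every principal angle between the estimated and true subspaces then tends to $\arccos\int\varphi_1=\arccos(2\sqrt2/\pi)\approx25.8^\circ$. This gives an error floor of the kind seen by \citet{hayes}. If instead $B=\diag(10,4,1)$ and $k=3$, the seats are $(2,1,0)$. The third topic does not appear until $k=8$.
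\end{example}

\section{Varimax rotation}

\subsection{An exact solution for Fourier modes}

For an orthonormal family of real functions, write $v(f_1,\dots,f_N)=\sum_l\int f_l^4$. Let $\mathcal F_N$ be the $N$-dimensional space of real-valued functions on $[0,1]$ of the form
\begin{equation}\label{e:trig}
f(t)=\sum_{x=1}^Nc_x\,e^{2\pi i(x-(N+1)/2)t}.
\end{equation}
For odd $N$, these are the trigonometric polynomials of degree at most $(N-1)/2$. The normalized Dirichlet kernel is $D_N(t)=\sin(\pi Nt)/(\sqrt N\sin\pi t)$.

\begin{proposition}\label{p:circle}
For every $N\ge1$, every orthonormal basis of $\mathcal F_N$ satisfies
\[
v(f_1,\dots,f_N)\le\frac{2N^2+1}{3}.
\]
Equality holds if and only if, up to signs and order, $f_l(t)=D_N(t-\tau-l/N)$ for some $\tau$ and all $l$.
\end{proposition}

Varimax therefore replaces $N$ global oscillations with $N$ equally spaced bumps. The span of $\varphi_1,\dots,\varphi_m$ differs from a space of Fourier modes through its boundary conditions, so we need a version that survives perturbation. This is easiest to state on the line. Let $\mathcal B$ be the space of real $f\in L^2(\R)$ with $\hat f$ supported in $[-\frac12,\frac12]$, and put
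\[
W(f)=\int_{-1/2}^{1/2}\big(\tfrac56-2\xi^2\big)|\hat f(\xi)|^2d\xi\ \ge\ \tfrac13\|f\|^2 .
\]

\begin{proposition}\label{p:line}
There is an absolute constant $c>0$ such that every $f\in\mathcal B$ with $\|f\|=1$ satisfies
\[
\int f^4\le W(f)-c\inf_{\tau\in\R,\ \pm}\|f\mp\sinc(\cdot-\tau)\|^2 .
\]
For $f=\sinc$, both $\int f^4$ and $W(f)$ equal $2/3$.
\end{proposition}

\begin{remark}
The sinc function does not maximize $\int f^4$ on the unit sphere of $\mathcal B$. That maximum is $0.6869\ldots$ \citep{garsia}, so bounding each factor by a constant cannot solve the varimax problem. What makes $W$ useful is that it is a quadratic form. Its sum over an orthonormal basis is a trace, and does not depend on the rotation.
\end{remark}

\subsection{Topics are cut into eras}

Consider a blockmodel, and let $h_r=L/m_r$ and $\kappa_r=\E Z_{ir}^4$. The \emph{era} of topic $r$ centered at date $\tau$ is the function
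\[
E_{r,\tau}(z,s)=z_r\,h_r^{-1/2}\sinc\big((s-\tau)/h_r\big).
\]
It vanishes on documents of other topics, and about $90\%$ of its squared norm lies within $h_r$ of $\tau$. We measure the mixing between topics by
\[
\eta_k=\frac1k\sum_{j\ge1}\Big\|\sum_{r:\,m_r\ge j}(a_ra_r^T-e_re_r^T)\Big\|_* .
\]
This is zero if $B$ is diagonal, with $a_r=e_r$. It is also zero if all directions win equally many seats. In general, $\eta_k$ is at most $2\max_r\|a_r-e_r\|$, and at most $2(1-K\min_rm_r/k)$.

\begin{proposition}\label{p:eras}
For every blockmodel there is a constant $C$ with the following property. Fix $k\ge2$ with all $m_r\ge1$, and put $\varepsilon_k=\eta_k+(\log k)/k$. With probability tending to one as $n\to\infty$, each column $l$ of $\widehat Z$ can be assigned a sign, a topic $r_l$ and a center $\tau_l\in[\alpha,1-\beta]$ so that the following hold.
\begin{enumerate}
\item[(i)] The columns are eras:
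\[
\frac1{nk}\sum_{i,l}\big(\widehat Z_{il}\mp E_{r_l,\tau_l}(Z_i,i/n)\big)^2\le C\varepsilon_k .
\]
\item[(ii)] The number of columns assigned to topic $r$ is within $Ck\varepsilon_k$ of $m_r$.
\item[(iii)] The eras are equally spaced. Summing over consecutive centers $\tau\le\tau'$ of each topic,
\[
\frac1k\sum_r\sum_{(\tau,\tau')}\Big|\frac{\tau'-\tau}{h_r}-1\Big|\le C\sqrt{\varepsilon_k}.
\]
\item[(iv)] The average fourth moment satisfies
\[
\Big|\frac1{nk}\sum_{i,l}\widehat Z_{il}^4-\frac{2}{3Lk}\sum_r\kappa_rm_r^2\Big|\le Ck\varepsilon_k .
\]
\end{enumerate}
\end{proposition}

When $\eta_k=0$, part (i) says that, for every $\delta>0$, at most $C\delta^{-2}\log k$ of the $k$ factors are farther than $\delta$ from an era in root mean square.

\begin{example}
The corpus without topics has $K=1$ and $Z_i=Y_i=1$. Without clipping, all but $O(\log k)$ of its factors are close to bumps $\pm\sqrt k\sinc(k(i/n-\tau_l))$. Each factor has second moment one, and their average fourth moment is $2k/3+O(\log k)$. The Gaussian value is $3$. Large kurtosis and concentrated loadings in a zero-imputed analysis are therefore not evidence of topics.
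\end{example}

\section{Phantoms can survive imputation}

\texttt{CitationImpute} runs the \texttt{AdaptiveImpute} algorithm of \citet{cho} on the clipped network. We recall the form given by \citet{hayes}. Let $\hat p$ be the fraction of entries that are observed. The initial fit takes its singular vectors from $AA^T-(1-\hat p)\diag(AA^T)$ and from the analogous matrix built on $A^TA$, with signs matched to those of $A$. Its singular values are $\hat p^{-1}(\lambda_l-\bar\lambda)^{1/2}$, where $\lambda_1,\dots,\lambda_k$ are the leading eigenvalues of the latter matrix and $\bar\lambda$ is the mean of its remaining singular values. Each iteration fills the missing entries from the current fit and takes a rank $k$ singular value decomposition. It then subtracts the mean of the discarded squared singular values from each retained squared singular value.

The diagonal correction is $o_p((n\rho)^2)$, so the algorithm starts from the subspace in Proposition \ref{p:seats}. It need not leave the zero-imputed subspace. We show this in a model with tied publication dates, which \citet{hayes} allow: citations between documents with the same date are observed in both directions.

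\begin{proposition}\label{p:stuck}
Consider a blockmodel with $K=2$ and $B=\diag(\sigma_1,\sigma_2)$, where $0<\sigma_2\le\sigma_1/3$. Suppose that half of the documents are published on each of two dates. Run \texttt{CitationImpute} with the correct rank $k=2$, the default clipping $\alpha=\beta=1/10$, any tolerance, and any fixed limit on the number of iterations. As $n\to\infty$, the principal angles between the estimated left singular subspace and the span of
\[
\big(Z_{i1}\mathbf 1\{i\le n/2\}\big)_i\qquad\text{and}\qquad\big(Z_{i1}\mathbf 1\{n/2<i\le 9n/10\}\big)_i
\]
tend to zero in probability.
\end{proposition}

The identification condition of \citet{hayes} holds in this model with probability tending to one. Nonetheless, both dimensions go to eras of the first topic, and the estimate is asymptotically orthogonal to the second.

\section{Discussion}

Zero imputation turns each latent direction into a ladder of oscillations, and varimax turns the oscillations into sparse factors that resemble topics. Real topics can also be concentrated in time, so a plot of loadings against dates will not settle the matter by itself. The phantoms have two further signatures: within a topic their centers are equally spaced in publication order, and their loadings have side lobes of alternating sign. Proposition \ref{p:circle} does not involve networks, and applies whenever the leading principal components of a data set are consecutive Fourier modes.

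Our results have three main limits. The constant in Proposition \ref{p:eras} comes from a compactness argument, so that proposition is informative only for large $k$. It also says little when $\eta_k$ is large, which can happen when topics mix strongly and the singular values of $B$ are very unequal. Finally, Proposition \ref{p:stuck} uses tied dates and a bounded number of iterations. We do not know whether \texttt{CitationImpute} retains phantoms when all dates are distinct, and we make no claim about the factors that \citet{hayes} report for the statistics literature.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{p:seats}}\label{a:seats}

\begin{proof}
\emph{The singular system.} Suppose that $\varphi=\omega\mathcal V\psi$ and $\psi=\omega\mathcal V^*\varphi$, with $\|\varphi\|=\|\psi\|=1$ and $\omega>0$. Then $\varphi$ is constant on $(0,\alpha)$, and $\psi$ is constant on $(1-\beta,1)$. On $(\alpha,1-\beta)$ the equations are equivalent to
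\[
\varphi'=-\omega\psi,\qquad\psi'=\omega\varphi,\qquad\psi(\alpha)=\alpha\omega\,\varphi(\alpha),\qquad\varphi(1-\beta)=\beta\omega\,\psi(1-\beta).
\]
The first three give $(\varphi,\psi)=\gamma(\cos\theta,\sin\theta)$ with $\theta(s)=\omega(s-\alpha)+\arctan(\alpha\omega)$. The fourth is then \eqref{e:omega}. Since $\gamma^2L\le\|\varphi\|^2+\|\psi\|^2$, we have
\begin{equation}\label{e:bounds}
\|\varphi_j\|_\infty^2\le2/L,\qquad(j-\tfrac32)\pi<L\omega_j\le(j-\tfrac12)\pi .
\end{equation}

\emph{The case $p=2$.} Let $\bar A$ be the conditional expectation of $A$ given the co-factors, and let $\Xi=A-\bar A$. The subexponential matrix Bernstein inequality \citep[Theorem 6.2]{tropp} gives $\|\Xi\|=O_p(\sqrt{n\rho\log n})=o_p(n\rho)$. Let $\mathcal V_J$ consist of the first $J$ terms in the singular value expansion of $\mathcal V$. Replacing the observation pattern by the kernel of $\mathcal V_J$ changes $\bar A/(n\rho)$ into
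\[
\sum_{r\le K}\sum_{j\le J}\frac{\sigma_r}{\omega_j}u_{rj}v_{rj}^T,\qquad
u_{rj}(i)=\frac{a_r^TZ_i\,\varphi_j(i/n)}{\sqrt n},\qquad v_{rj}(i)=\frac{b_r^TY_i\,\psi_j(i/n)}{\sqrt n}.
\]
The co-factors are bounded and the kernels are Riemann integrable, so this change has Frobenius norm at most $C\|\mathcal V-\mathcal V_J\|_F+o(1)$. By Chebyshev's inequality and the normalization in Definition \ref{d:model}, the Gram matrices of $(u_{rj})$ and $(v_{rj})$ tend to the identity. Let $n\to\infty$ and then $J\to\infty$. Weyl's inequality gives the singular values. Wedin's $\sin\Theta$ theorem, with the gap after the $k$th quotient, gives the claim for $p=2$.

\emph{The case $p=4$.} Chernoff bounds show that the largest row and column sums of $(|\Xi_{ij}|)$ are $O_p(n\rho)$. By Riesz--Thorin interpolation between $\ell^2$ and $\ell^\infty$, both $\Xi$ and $\Xi^T$ have $\ell^6\to\ell^6$ norm $o_p(n\rho)$. Let $(\lambda,u,v)$ be one of the $k$ leading singular triples of $A$, so that $\lambda\ge cn\rho$ with probability tending to one. We have $\lambda u=\bar Av+\Xi v$, and the entries of $\bar Av$ are at most $C\rho\sqrt n$ in absolute value. Adding the transposed relation gives
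\[
\|u\|_6+\|v\|_6\le Cn^{-1/3}+o_p(1)\,(\|u\|_6+\|v\|_6).
\]
Hence $n^{-1}\sum_i(\sqrt n\,u_i)^6=O_p(1)$. The entries of $\sqrt n\,U$ are bounded, so the inequality $\|y\|_4^4\le\|y\|_2\|y\|_6^3$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p:circle}}

For $x,y\in[0,N]$, define
\[
\Lambda_N(x,y)=\min(|x-y|,x,y)+\min(|x-y|,N-x,N-y).
\]
This is the measure of the set of shifts $e$ such that $|e|<|x-y|$ and $x+e,\,y+e\in[0,N]$.

\begin{lemma}\label{l:doubling}
Let $\mu$ be a finite signed measure on $[0,N]$ with total mass zero, and let $\Phi(t)=\mu[0,t]$. Then
\[
\iint\Lambda_N\,d\mu\,d\mu=-2\int_0^N\big(\Phi(2t\bmod N)-\Phi(t)\big)^2dt .
\]
\end{lemma}

\begin{proof}
Let $J(x,y)$ be the length of $[x,2x]\cap[y,2y]$. For $x\le y$ we have $J(x,y)=(2x-y)_+$ and $\min(y-x,x)=x-J(x,y)$. Therefore
\begin{equation}\label{e:split}
\Lambda_N(x,y)=N-|x-y|-J(x,y)-J(N-x,N-y).
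\end{equation}
Extend $\Phi$ by zero outside $[0,N]$. The constant integrates to zero, and $-\iint|x-y|\,d\mu\,d\mu=2\|\Phi\|^2$. Next,
\[
\iint J\,d\mu\,d\mu=\int_0^\infty\big(\Phi(t)-\Phi(t/2)\big)^2dt=3\|\Phi\|^2-2\int_0^N\Phi(t)\Phi(t/2)\,dt .
\]
The reflected term gives the same expression with $\Phi((N+t)/2)$ in place of $\Phi(t/2)$ on the right. Write $\Phi_2(t)=\Phi(2t\bmod N)$. The two cross integrals add up to $2\langle\Phi_2,\Phi\rangle$, so the total is $4\langle\Phi_2,\Phi\rangle-4\|\Phi\|^2$. The doubling map preserves Lebesgue measure, so $\|\Phi_2\|=\|\Phi\|$, and the total equals $-2\|\Phi_2-\Phi\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:circle}]
\emph{Pairing the frequencies.} Let $f$ be a unit vector with coefficients $c_x$ as in \eqref{e:trig}. Put $p_x=|c_x|^2$ and $\Gamma(x,y)=c_x\overline{c_y}$. Then
\[
\int f^4=\sum_{x,d,e}c_x\,\overline{c_{x+d}}\,\overline{c_{x+e}}\,c_{x+d+e}=\sum_{x,d,e}\Gamma(x,x+d)\,\overline{\Gamma(x+e,x+e+d)},
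\]
where all four indices lie in $\{1,\dots,N\}$. The summand is symmetric in $d$ and $e$. We may therefore insert the weight $w(d,e)$ that equals $2$, $1$ or $0$ according as $|e|<|d|$, $|e|=|d|$ or $|e|>|d|$. In other words, we pair the four frequencies along the longer difference.

Use $2\operatorname{Re}(a\bar b)=|a|^2+|b|^2-|a-b|^2$ and the symmetry $(x,e)\mapsto(x+e,-e)$. This gives
\begin{equation}\label{e:sos}
\int f^4=Q(p)-\frac12\sum_{x,d,e}w(d,e)\,\big|\Gamma(x,x+d)-\Gamma(x+e,x+e+d)\big|^2,
\end{equation}
where $Q(p)=\sum_{x,y}p_xp_y\sum_ew(y-x,e)$ and $e$ runs from $1-\min(x,y)$ to $N-\max(x,y)$. For $d\ne0$ and an integer $b\ge0$,
\[
\tfrac12w(d,0)+\sum_{e=1}^bw(d,e)=2\min(|d|,b+\tfrac12).
\]
Applying this to positive and negative shifts, and treating $x=y$ separately, we obtain
\[
Q(p)=2\sum_{x,y}\Lambda_N(x-\tfrac12,y-\tfrac12)\,p_xp_y+\sum_xp_x^2 .
\]

\emph{$Q$ is strictly concave on the simplex.} Let $\mu\in\R^N$ be non-zero with sum zero. Place mass $\mu_x$ at $x-\frac12$, and let $\Psi(t)=\Phi(2t\bmod N)-\Phi(t)$. By Lemma \ref{l:doubling},
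\[
Q(\mu)=\sum_x\mu_x^2-4\int_0^N\Psi^2 .
\]
Cut $[0,N]$ into $2N$ intervals of length $\frac12$. Inside each interval $\Phi$ is constant, while $\Phi(2t\bmod N)$ is constant except for a jump at the midpoint. Each $\mu_x$ occurs as this jump in exactly two intervals, those with midpoints $(x-\frac12)/2$ and $(N+x-\frac12)/2$. On such an interval $\Psi$ takes values $b$ and $b+\mu_x$, and it contributes
\[
\tfrac14\big(b^2+(b+\mu_x)^2\big)\ge\tfrac18\mu_x^2
\]
to $\int\Psi^2$. Thus $Q(\mu)\le0$. For the smallest $x$ with $\mu_x\ne0$, we have $b=0$ on the first of its two intervals. Hence $Q(\mu)<0$.

\emph{Conclusion.} The coefficient vectors of an orthonormal basis form a unitary matrix. The corresponding probability vectors $p^{(1)},\dots,p^{(N)}$ therefore average to the uniform vector $\bar p$. By \eqref{e:sos} and Jensen's inequality,
\[
v(f_1,\dots,f_N)\le\sum_lQ(p^{(l)})\le NQ(\bar p).
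\]
For $D_N$ and its translates, $p=\bar p$ and the squares in \eqref{e:sos} vanish. So
\[
Q(\bar p)=\int D_N^4=\frac1{N^2}\sum_{|d|<N}(N-|d|)^2=\frac{2N^2+1}{3N}.
\]
If equality holds, strict concavity gives $p^{(l)}=\bar p$ for every $l$. The squares with $d=e=1$ then show that $c_x\overline{c_{x+1}}$ does not depend on $x$. Thus $f_l$ is a unimodular multiple of some $D_N(\cdot-\tau_l)$, and the multiple is $\pm1$ because $f_l$ is real. Two translates have inner product $D_N(\tau-\tau')/\sqrt N$. This vanishes exactly when $\tau-\tau'$ is a multiple of $1/N$ that is not an integer. Both directions of the equality statement follow.
\end{proof}

\subsection{Proof of Proposition \ref{p:line}}

The passage from the inequality to its stable form follows the scheme of \citet{bianchi}: first compactness, then a second-order expansion.

\begin{proof}
\emph{The inequality.} Put $g(x)=\hat f(x-\frac12)$ for $x\in[0,1]$, and let $p=|g|^2$. For $\Gamma\in L^2([0,1]^2)$, define a seminorm by
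\[
\mathcal N(\Gamma)^2=\iiint_{|e|<|d|}\big|\Gamma(x,x+d)-\Gamma(x+e,x+e+d)\big|^2\,dx\,dd\,de,
\]
where all four arguments lie in $[0,1]$. Since $\Lambda_1\le1$, we have $\mathcal N(\Gamma)\le2\|\Gamma\|$. Also, $\mathcal N(\Gamma)=0$ exactly when $\Gamma(x,y)$ is almost everywhere a function of $y-x$. The calculation leading to \eqref{e:sos}, with integrals in place of sums, gives
\[
\int f^4=2\iint\Lambda_1(x,y)p(x)p(y)\,dx\,dy-\mathcal N(g\otimes\bar g)^2 .
\]
From \eqref{e:split} and $\int_0^1J(x,y)\,dy=\frac34x^2-\frac12(2x-1)_+^2$, we find
\begin{equation}\label{e:marginal}
\int_0^1\Lambda_1(x,y)\,dy=\tfrac38-\tfrac12(x-\tfrac12)^2,\qquad\iint\Lambda_1=\tfrac13 .
\end{equation}
Let $\mu$ have density $p-1$. Expanding the double integral gives $2\iint\Lambda_1pp=W(f)+2\iint\Lambda_1\,d\mu\,d\mu$. By Lemma \ref{l:doubling},
\begin{equation}\label{e:deficit}
W(f)-\int f^4\ge\mathcal N(g\otimes\bar g)^2\ge0 .
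\end{equation}
For $f=\sinc$ we have $g=1$, and so $\int f^4=W(f)=2/3$. By scaling, $\int f^4\le\|f\|^2W(f)$ for every $f\in\mathcal B$.

\emph{Compactness.} Suppose that no constant $c$ works. Then there are unit vectors $f_n$, at distance $\delta_n>0$ from the set of signed translates of $\sinc$, such that $W(f_n)-\int f_n^4=o(\delta_n^2)$. In particular, $\|f_n\|_\infty^2\ge\int f_n^4\ge\frac13-o(1)$. After translating, we may assume that $|f_n(0)|\ge\frac12$. A subsequence converges weakly in $\mathcal B$, and hence pointwise, to some $f\ne0$. Put $a=\|f\|^2$.

The $f_n$ are bounded in $L^4$ and converge pointwise, so $\int f_n^4=\int f^4+\int(f_n-f)^4+o(1)$ by \citet{brezis}. Weak convergence gives $W(f_n)=W(f)+W(f_n-f)+o(1)$ and $\|f_n-f\|^2=1-a+o(1)$. Applying the scaled inequality to $f$ and to $f_n-f$, we get
\[
W(f_n)-\int f_n^4\ge(1-a)W(f)+aW(f_n-f)-o(1).
\]
Hence $a=1$, and the convergence is strong.

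By \eqref{e:deficit}, the limit satisfies $\mathcal N(g\otimes\bar g)=0$. Thus $g'\otimes\bar g+g\otimes\bar g'=0$ as distributions on the open unit square. Pair this in the second variable with a test function that does not annihilate $\bar g$. We obtain $g'=\lambda g$, and substituting back gives $\lambda+\bar\lambda=0$. So $f$ is a signed translate of $\sinc$, and $\delta_n\to0$.

\emph{Second-order expansion.} Translate $f_n$ and change its sign so that the nearest signed translate is $\sinc$ itself. Then $g_n=1+h_n$ with $\|h_n\|=\delta_n$. Regard the complex space $L^2[0,1]$ as a real Hilbert space, and let
\[
q(h)=\mathcal N(h\otimes1+1\otimes\bar h)^2 .
\]
The integrand of $q$ is the squared modulus of a sum of four terms. Their four squares contribute
\[
4\int_0^1|h(x)|^2\int_0^1\Lambda_1(x,y)\,dy\,dx\ge\|h\|^2,
\]
by \eqref{e:marginal}. Each cross term has a bounded kernel on $[0,1]^2$, because any two of the linear forms $x$, $x+d$, $x+e$, $x+d+e$ are independent and the domain is bounded. So the non-negative form $q$ is a compact perturbation of a coercive form. It is therefore coercive on the orthogonal complement of its null space.

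If $q(h)=0$, then $h'\otimes1+1\otimes\bar h'=0$, so $h'$ is an imaginary constant. The null space is thus spanned by the orthogonal functions $1$, $i$ and $i(x-\frac12)$. The component of $h_n$ along $1$ is $-\delta_n^2/2$, since $\|g_n\|=1$. Its component along $i$ is zero, since $f_n(0)$ is real. Its component along $i(x-\frac12)$ is zero, since the translate is optimal. Hence $q(h_n)\ge c\delta_n^2$ for large $n$, and
\[
\mathcal N(g_n\otimes\bar g_n)\ge q(h_n)^{1/2}-\mathcal N(h_n\otimes\bar h_n)\ge\sqrt c\,\delta_n-2\delta_n^2 .
\]
Together with \eqref{e:deficit}, this contradicts the choice of $f_n$.
\end{proof}

\subsection{Proof of Proposition \ref{p:eras}}

Extend each $\varphi_j$ by zero to $\R$. We first show that $m$ harmonics and $m$ sinc functions span almost the same space. The logarithm is the familiar one from time and band limiting \citep{landau}.

\begin{lemma}\label{l:angles}
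Let $\mathcal C_m$ be the span of $\varphi_1,\dots,\varphi_m$. Let $\mathcal S_m$ be the span of the functions $\sinc(m(s-\alpha)/L-l+\frac12)$ for $l=1,\dots,m$. Then $\|(I-P_{\mathcal S_m})P_{\mathcal C_m}\|_*\le C\log(2m)$.
\end{lemma}

\begin{proof}
We use the following estimate twice. Let $\mu$ and $\nu$ be measures on $[\frac14,\infty)$ and $[0,\infty)$. Suppose that each gives mass at most $4$ to every unit interval, and that one of them has total mass at most $m$. If $|u|,|v|\le1$, then the operator between $L^2(\mu)$ and $L^2(\nu)$ with kernel $u(x)v(y)/(x+y)$ has nuclear norm at most
\begin{equation}\label{e:cauchy}
\int_0^\infty\|e^{-xt}\|_{L^2(\mu)}\|e^{-yt}\|_{L^2(\nu)}\,dt\le C\log(2m).
\end{equation}
Indeed, $1/(x+y)=\int_0^\infty e^{-xt}e^{-yt}dt$ writes the operator as an integral of rank one operators. The integrand in \eqref{e:cauchy} is $O(\min(1/t,\sqrt{m/t}))$ for $t\le1$, and $O(e^{-t/4})$ for $t\ge1$.

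Rescale unitarily so that $[\alpha,1-\beta]$ becomes $[0,m]$. Let $T:\R^m\to L^2(\R)$ send $e_j$ to the rescaled $\varphi_j$, and let $T_0=\mathbf 1_{[0,m]}T$. The contraction $T-T_0$ has rank at most one, since each $\varphi_j$ is constant on $(0,\alpha)$. It remains to bound $(I-P_{\mathcal B})T_0$ and $(P_{\mathcal B}-P_{\mathcal S_m})T_0$.

By \eqref{e:bounds}, $T_0e_j$ is a sinusoid on $[0,m]$ with amplitude at most $\sqrt{2/m}$. Its frequency $\xi_j>0$ satisfies $j-\frac32<2m\xi_j\le j-\frac12$. Its Fourier transform is a sum of four terms $m^{-1/2}u_jv(\xi)/(\xi\mp\xi_j)$ with $|u_j|,|v|\le1$. On $\xi>\frac12$, make the unitary change of variables $y=m(\xi-\frac12)$, and put $x_j=m(\frac12\mp\xi_j)\ge\frac14$. Each term becomes $u_jv/(x_j+y)$, so \eqref{e:cauchy} applies. The range $\xi<-\frac12$ is symmetric. This bounds the first operator.

The functions $\sinc(t-l+\frac12)$, $l\in\mathbb Z$, form an orthonormal basis of $\mathcal B$. The second operator therefore factors through the kernel $\sinc(t-l+\frac12)$, with $t\in[0,m]$ and $l\notin\{1,\dots,m\}$. For $l\le0$ this kernel is $\pm\cos(\pi t)/(\pi(x+t))$ with $x=\frac12-l$, so \eqref{e:cauchy} applies again. The range $l>m$ is symmetric.
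\end{proof}

\begin{proof}[Proof of Proposition \ref{p:eras}]
We work with functions of $(z,s)$, integrated against the law of $Z_i$ and Lebesgue measure on $\R$. Consider the two $k$-dimensional spaces
\[
\mathcal H=\operatorname{span}\{a_r^Tz\,\varphi_j(s):r\le K,\ j\le m_r\},\qquad
\mathcal S=\bigoplus_{r\le K}z_r\,\mathcal S_{m_r}.
\]
The eras $E_{r,\alpha+(l-1/2)h_r}$, for $l\le m_r$, form an orthonormal basis of $\mathcal S$. Its criterion value is
\[
v_0=\tfrac23\sum_rw_rm_r,\qquad w_r=\kappa_r/h_r .
\]
By \eqref{e:quota}, $ck\le w_r\le Ck$.

\emph{Step 1: near-maximizers in $\mathcal S$ consist of eras.} Write a unit vector $G\in\mathcal S$ as
\[
G(z,s)=\sum_rz_r\,h_r^{-1/2}g_r\big((s-\alpha)/h_r\big),\qquad g_r\in\mathcal B,\quad\sum_r\|g_r\|^2=1 .
\]
Only one coordinate of $z$ is non-zero, so $\int G^4=\sum_rw_r\int g_r^4$. Define
\[
\delta(G)=\sum_rw_r\Big(W(g_r)-\int g_r^4\Big).
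\]
Each bracket is the sum of the two non-negative quantities
\[
(1-\|g_r\|^2)\,W(g_r)\qquad\text{and}\qquad\|g_r\|^2W(g_r)-\int g_r^4 .
\]
Choose $r$ with $\|g_r\|^2\ge1/K$. The first quantity is then at least $(1-\|g_r\|^2)/(3K)$, which controls the squared distance from $G$ to its normalized $r$th component. By Proposition \ref{p:line}, the second is at least $c/K^2$ times the squared distance from that component to the set of signed eras. Writing $\operatorname{dist}$ for the distance to this set, we have $\delta(G)\ge ck\operatorname{dist}(G)^2$.

The sum of $\sum_rw_rW(g_r)$ over an orthonormal basis of $\mathcal S$ is a trace. Evaluating it on the basis of eras shows that it equals $v_0$. Hence every orthonormal basis of $\mathcal S$ satisfies
\begin{equation}\label{e:stable}
v_0-v(G_1,\dots,G_k)=\sum_l\delta(G_l)\ge ck\sum_l\operatorname{dist}(G_l)^2 .
\end{equation}

\emph{Step 2: the criterion is Lipschitz in the nuclear norm.} Let $\theta_1,\dots,\theta_k$ be the principal angles between $\mathcal H$ and $\mathcal S$, and put $\Delta=\sum_l\sin\theta_l=\|(I-P_{\mathcal S})P_{\mathcal H}\|_*$. The projections onto $\mathcal H$ and onto $\bigoplus_rz_r\mathcal C_{m_r}$ differ by $k\eta_k$ in nuclear norm. Lemma \ref{l:angles} therefore gives $\Delta\le Ck\varepsilon_k$. Let $\mathcal U:\mathcal H\to\mathcal S$ be the isometry that matches principal vectors. The singular values of $I-\mathcal U$ on $\mathcal H$ are $2\sin(\theta_l/2)\le\sqrt2\sin\theta_l$.

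Take any orthonormal basis $(F_l)$ of $\mathcal H$, and put $G_l=\mathcal UF_l$. Then $\sum_l\|F_l-G_l\|^2\le2\Delta$. The functions $\sum_lF_l^2$ and $\sum_lG_l^2$ do not depend on the bases. Both are at most $Ck$, by \eqref{e:bounds} and the identity $\sum_{l\in\mathbb Z}\sinc^2(t-l)=1$. Let $M_l=(F_l+G_l)(F_l^2+G_l^2)$. For $x\in\R^k$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_lx_lM_l\Big\|^2\le\int\Big(\sum_lx_l^2(F_l+G_l)^2\Big)\Big(\sum_l(F_l^2+G_l^2)^2\Big)\le Ck^2\|x\|^2 .
\]
So the linear map $F_l\mapsto M_l$ has norm at most $Ck$. By duality of the spectral and nuclear norms,
\begin{equation}\label{e:lip}
\big|v(F_1,\dots,F_k)-v(G_1,\dots,G_k)\big|=\Big|\sum_l\langle M_l,(I-\mathcal U)F_l\rangle\Big|\le Ck\Delta .
\end{equation}

\emph{Step 3: maximizers in $\mathcal H$.} Now let $(F_l)$ maximize $v$. Apply \eqref{e:lip} to this basis and to the preimage of the basis of eras. With \eqref{e:stable}, we obtain
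\[
|v(F_1,\dots,F_k)-v_0|\le Ck\Delta,\qquad\sum_l\operatorname{dist}(G_l)^2\le C\Delta .
\]
The first bound is the population form of (iv). By the second, we can choose signs, topics and centers so that the errors $d_l=\|F_l\mp E_{r_l,\tau_l}\|$ satisfy
\begin{equation}\label{e:pop}
\sum_ld_l^2\le Ck\varepsilon_k .
\end{equation}

We may take all centers in $[\alpha,1-\beta]$. To see this, let $t_l$ be the norm of $F_l$ outside that interval of dates. Restriction to those dates has rank at most $K$ on $\mathcal H$, so $\sum_lt_l^2\le K$. An era centered outside the interval has at least half of its squared norm outside, which forces $t_l^2+d_l^2\ge\frac14$. There are thus at most $Ck\varepsilon_k$ such eras, and moving their centers to $\alpha$ preserves \eqref{e:pop} with a larger constant.

Let $n_r$ be the number of indices $l$ with $r_l=r$, and let $d_l'=\|G_l\mp E_{r_l,\tau_l}\|$. The $d_l'$ also satisfy \eqref{e:pop}. The squared norm of the $r$th component of $G_l$ is within $d_l'^2$ of $\mathbf 1\{r_l=r\}$, and these squared norms sum over $l$ to $m_r$. This proves (ii).

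Suppose that $\tau_l\le\tau_{l'}$ are consecutive centers of topic $r$, and let $u=(\tau_{l'}-\tau_l)/h_r$. The two eras have inner product $\sinc u$, while $F_l$ and $F_{l'}$ are orthogonal. Since $\sinc u\ge1-u$ on $[0,1]$, it follows that $(1-u)_+\le d_l+d_{l'}$. The values of $u$ for topic $r$ sum to at most $m_r$. Hence
\[
\sum|u-1|=\sum(u-1)+2\sum(1-u)_+\le|m_r-n_r|+1+4\sum_ld_l\le Ck\sqrt{\varepsilon_k},
\]
which proves (iii).

\emph{Step 4: the sample.} Keep $k$ fixed. By Proposition \ref{p:seats} and the law of large numbers, the function
\[
R\mapsto\frac1n\sum_{i,l}\big[\sqrt n\,\widehat UO_n^TR\big]_{il}^4
\]
converges in probability, uniformly on the orthogonal group, to $v$ evaluated at the correspondingly rotated basis of $\mathcal H$. By compactness, the distance from $O_n\widehat R$ to the set of population maximizers tends to zero in probability. So there is a possibly random maximizing basis $(F_l)$ with
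\[
\frac1n\sum_{i,l}\big|\widehat Z_{il}-F_l(Z_i,i/n)\big|^p=o_p(1),\qquad p=2,4 .
\]
This gives (iv). The functions $(F_l\mp E_{r,\tau})^2$ are bounded, and are Lipschitz in the rotation and in $\tau$. Their sample averages therefore converge uniformly to their integrals over dates in $[0,1]$. Part (i) now follows from \eqref{e:pop}.
\end{proof}

\subsection{Proof of Proposition \ref{p:stuck}}

\begin{proof}
After clipping, the newer and older documents occupy fractions $0.5$ and $0.4$ of the rows, and $0.4$ and $0.5$ of the columns. In the bases of normalized indicators of these groups, the observation pattern is
\[
\begin{pmatrix}\sqrt{0.2}&0.5\\0&\sqrt{0.2}\end{pmatrix},
\]
with singular values $s_\pm=(\sqrt{1.05}\pm0.5)/2$. Up to a negligible diagonal, $\bar A=M_1+M_2$, where $M_r$ is the rank two contribution of topic $r$. These two matrices occupy disjoint rows and columns, and both vanish on the missing entries. The non-zero singular values of $M_r/(n\rho)$ tend to $\sigma_rs_\pm$. Since $s_-/s_+>1/3$, the two leading singular values of $\bar A$ both belong to $M_1$. They are separated from each other and from the rest by a constant multiple of $n\rho$.

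As in Appendix \ref{a:seats}, $\|A-\bar A\|=o_p(n\rho)$. Every row and column of $\bar A$ has norm $O(\rho\sqrt n)$, so the largest row or column norm of $A$ is $o_p(n\rho)$. The diagonal corrections and the term $\bar\lambda$ in the initial fit are therefore $o_p((n\rho)^2)$. By the spectral gaps, the initial fit equals $M_1/\hat p$ up to an error of Frobenius norm $o_p(n\rho)$.

Now suppose that the restriction of the current fit to the missing entries has Frobenius norm $o_p(n\rho)$, as is true initially. The filled matrix is then within $o_p(n\rho)$ of $\bar A$ in spectral norm. The mean of its discarded squared singular values is at most its squared Frobenius norm divided by $n-2$, which is $o_p((n\rho)^2)$. The next fit therefore equals $M_1$ up to $o_p(n\rho)$ in Frobenius norm, and again satisfies the hypothesis. By induction this holds for every fixed number of iterations. The column space of $M_1$ is the stated span, up to rounding of the clipping index, so Wedin's theorem completes the proof.
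\end{proof}

\end{document}
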